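\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kl}{D_{\mathit{KL}}}
\newcommand{\Was}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Sample Complexity of Selling\\ to an Additive Buyer with Log-Concave Values}
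\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller offers $d$ items to one additive buyer whose vector of values is drawn from an unknown log-concave distribution. Log-concavity is a multivariate counterpart of the monotone hazard rate condition, and it allows strong correlation between items. We prove that $\exp(\tilde O(\eps^{-12}))$ samples, \emph{however large $d$ is}, suffice to obtain in expectation a $1-\eps$ fraction of the revenue of the best truthful mechanism. In contrast, the number of samples needed to learn the distribution, even coarsely in Wasserstein distance, grows with $d$. We also prove that $\exp(\Omega(\eps^{-1/28}))$ samples are necessary, already for $d\le 1/\eps$. The worst-case sample complexity over all $d$ is therefore $\exp(\eps^{-\Theta(1)})$.

The upper bound rests on a structure theorem. For every log-concave distribution, there is a $(1-\eps)$-optimal mechanism that prices an allocation through a list of linear statistics whose length depends only on $\eps$. It follows that deterministic bundle prices are nearly optimal whenever each item carries a sufficiently small share of the expected value.
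\end{abstract}

\section{Introduction}

How much data does a seller need in order to price a large catalog? Consider one buyer and $d$ items. The buyer has a private value for each item and values a bundle at the sum of its items' values. The vector of values is drawn from a distribution $D$. As in the model of Cole and Roughgarden~\cite{CR}, the seller sees only $m$ independent samples from $D$, and competes with a seller who knows $D$.

For one item, Huang, Mansour, and Roughgarden~\cite{HMR} gave essentially tight answers. In particular, if $D$ has a monotone hazard rate (MHR), then $\tilde\Theta(\eps^{-3/2})$ samples are what it takes to get a $1-\eps$ fraction of the optimal revenue. They pointed out that so few samples cannot estimate the revenue of a fixed price to the same accuracy. A shape constraint thus makes selling easier than learning.

With many items, optimal mechanisms can be infinite menus of lotteries, and they have no known general description. For independent bounded values, a number of samples polynomial in $d$ suffices~\cite{GW}. But a buyer's values for related goods are seldom independent, and unrestricted correlation is intractable. Simple mechanisms can lose all but an arbitrarily small fraction of the revenue~\cite{HN}, and for a unit-demand buyer exponentially many samples are known to be necessary~\cite{DHN}.

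We ask what a shape constraint buys in this setting. The natural one is \emph{log-concavity} of the joint distribution, a standard assumption in multi-product price theory~\cite{CN}. It implies that the value of every bundle is MHR. It covers the uniform distribution on any convex set of nonnegative valuations, and Gaussians of any covariance conditioned on nonnegativity. It also covers every linear factor model with independent log-concave factors, however many. We show that this assumption alone removes the number of items from the sample complexity.

\subsection{Our Results}

An \emph{$m$-sample strategy} is a possibly randomized map from $m$ samples to a menu of priced lotteries. It is \emph{$(1-\eps)$-approximate} for $D$ if its revenue, in expectation over the samples and a fresh buyer, is at least $(1-\eps)\OPT(D)$. Here $\OPT(D)$ is the optimal revenue over all truthful, individually rational mechanisms, including randomized ones. All of our results concern one additive buyer.

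Our main result (Theorem~\ref{thm:main}) is a strategy that uses $\exp(\tilde O(\eps^{-12}))$ samples and is $(1-\eps)$-approximate for every $d$ and every log-concave $D$ on $\R^d_+$. It needs no bound on the values, no knowledge of their scales, and no assumption on their covariance. Its output is a menu, so it is exactly truthful.

The bound is far too large to be practical, but exponential dependence on a power of $1/\eps$ cannot be avoided. Every strategy needs $\exp(\Omega(\eps^{-1/28}))$ samples, even for $d\le1/\eps$ (Theorem~\ref{thm:lb}). In particular, no bound polynomial in both $d$ and $1/\eps$ is possible. We have not optimized either exponent. See Table~\ref{tab:results}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|}
\hline
 & Upper Bound & Lower Bound\\ \hline
One item, MHR & $\tilde O(\eps^{-3/2})$ \ \cite{HMR} & $\Omega(\eps^{-3/2})$ \ \cite{HMR}\\
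Many items, log-concave & $\exp(\tilde O(\eps^{-12}))$ \ (Thm.~\ref{thm:main}) & $\exp(\Omega(\eps^{-1/28}))$ \ (Thm.~\ref{thm:lb})\\ \hline
\end{tabular}
\caption{Samples needed to be $(1-\eps)$-approximate with one buyer. The second row is the worst case over the number of items.}
\label{tab:results}
\end{table}

Our strategy succeeds without learning $D$. Estimating a log-concave distribution in $\ell_1$-Wasserstein distance, to within a fixed small fraction of the expected total value, takes a number of samples that is unbounded in $d$ (Proposition~\ref{prop:learn}). So the gap between selling and learning, which is a power of $1/\eps$ in~\cite{HMR}, becomes unbounded at a fixed accuracy.

The theorem also describes near-optimal mechanisms when $D$ is known. The menus we learn are \emph{category pricings}. They sort allocations into categories according to $r$ linear statistics, charge one price per category, and let the buyer take any allocation in the category she pays for. Grand-bundle pricing and bundle-size pricing~\cite{CLS} are examples with $r=1$. We show that $r=\exp(\tilde O(\eps^{-4}))$ suffices for every log-concave $D$. The buyer then needs a lottery on at most $r$ items. If no item has more than an $\exp(-\tilde O(\eps^{-4}))$ share of the expected total value, deterministic bundle prices are $(1-O(\eps))$-optimal (Corollary~\ref{cor:det}).\footnote{We leave open the correct exponent of $1/\eps$, whether $r=\mathrm{poly}(1/\eps)$ suffices, and whether the sample complexity is dimension-free with several buyers.}

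\subsection{A Few Technical Highlights}

First, we split the valuation as $v\approx y+w$, where $y$ consists of a bounded number of principal components. The residual $w$ has small variance in each direction, but its norm can be as large as that of $y$. It cannot be dropped, because it determines which items the buyer likes, and a good mechanism lets her choose. We prove instead that $w$ can be \emph{decoupled}: a small perturbation makes it exactly independent of any given random variable with boundedly many values (Theorem~\ref{thm:decouple}). This step uses Klartag's bound~\cite{K} for the Kannan--Lov\'asz--Simonovits (KLS) problem.

Second, categories make the residual harmless. Their statistics are the coordinates of the allocation in the principal subspace. Within a category, the choice of bundle is governed by $w$, and the value that $w$ assigns to the best bundle is nearly deterministic. The choice between categories is therefore governed by $y$. Decoupling shows that arbitrary mechanisms cannot do much better than category pricings. It also shows that \emph{one} sample of $w$ estimates the residual values of all categories at once.

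Third, the lower bound perturbs an instance that we can solve exactly. We move a little probability between exponentially many orthants while preserving log-concavity. A seller who knows the heavier orthants can charge slightly more in them. The gain is linear in the surcharge, while the cost of restoring truthfulness is quadratic.

\subsection{Further Related Work}

Pricing from samples goes back to Dhangwatnotai, Roughgarden, and Yan~\cite{DRY}, and Guo, Huang, and Zhang~\cite{GHZ} gave nearly tight bounds for single-item auctions with many bidders. For correlated items, the closest work is that of Brustle, Cai, and Daskalakis~\cite{BCD}. They learn a Markov random field or a Bayesian network and then apply a robustness theorem. They handle several bidders, and their sample bounds grow with the number of items. Cai and Daskalakis~\cite{CD} treat valuations that are close to a given low-dimensional factor model. Our valuations need not be close to any low-dimensional subspace.

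The economic ideas behind category pricing have precedents. Armstrong~\cite{A} used laws of large numbers to design nearly optimal tariffs for many products, in models with independent tastes and low-dimensional common components. Jackson and Sonnenschein~\cite{JS} used quotas to link many decisions. Es\H{o} and Szentes~\cite{ES} showed, in a sequential setting, that information independent of a buyer's initial type need not earn her any rent. Independence is built into these models, whereas we must derive it from log-concavity.

On the analytic side, we use the heat-flow transport of Kim and Milman~\cite{KM} and the contraction theorem of Klartag and Putterman~\cite{KP}. Our auxiliary covering lemma uses low-degree approximation, in the spirit of Bizeul and Klartag~\cite{BK}. It tracks the singular values of a flow, an idea used by Klartag and Lehec~\cite{KL}. The choice of the principal subspace follows the pigeonhole argument familiar from spectral proofs of the regularity lemma. A proof of the KLS conjecture has recently appeared~\cite{BKL}. It would shorten the proof of Theorem~\ref{thm:decouple}, but we do not rely on it.

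\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $C,c$ for positive universal constants that may change from line to line. For a random vector $W$, let $\Var(W)=\E|W-\E W|^2$. We write $I(\cdot\,;\cdot)$ for mutual information and $\Was_2$ for the quadratic Wasserstein distance. The letter $G$ denotes an independent standard Gaussian vector, and $\gamma_s$ is the law of $\sqrt s\,G$. We enlarge the probability space when we construct couplings.

\paragraph{Log-Concave Distributions}
A distribution is \emph{log-concave} if it has a log-concave density on some affine subspace. The following facts are standard; see~\cite{BGVV}.
\begin{itemize}
\item Affine maps and conditioning on convex sets preserve log-concavity.
\item A log-concave real variable $S$ has a log-concave survival function, and $\Pr[S\ge\E S]\ge1/e$ (Gr\"unbaum).
\item A log-concave vector satisfies $(\E|W|^4)^{1/4}\le C\,\E|W|$ (Borell).
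\item If a log-concave law is reweighted by $\exp(\ip{a}{w}-|w|^2/(2s))$ and normalized, then its covariance is at most $s\,\Id$ (Brascamp--Lieb).
\end{itemize}
The \emph{Poincar\'e constant} $C_P(W)$ is the least $\kappa$ such that $\Var f(W)\le\kappa\,\E|\nabla f(W)|^2$ for all locally Lipschitz $f$. We use three further results.

\begin{lemma}[Klartag~\cite{K}]\label{lem:klartag}
If $W$ is log-concave in $\R^n$, then $C_P(W)\le C\log(n+1)\,\|\Cov(W)\|_{\mathrm{op}}$.
\end{lemma}

\begin{lemma}[Klartag and Putterman~{\cite[Theorem 1.2]{KP}}, rescaled]\label{lem:kp}
If $W$ is log-concave and $s>0$, there is a $1$-Lipschitz map $T$ such that $T(W+\sqrt s\,G)$ has the law of $W$.
\end{lemma}

\begin{lemma}[Talagrand~\cite{T}, Gross~\cite{Gr}]\label{lem:gauss}
Every law $\nu$ satisfies $\Was_2(\nu,\gamma_s)^2\le2s\,\kl(\nu\|\gamma_s)$. If $\nu$ has a smooth positive density, then $\kl(\nu\|\gamma_s)\le\frac s2\,\E_\nu|\nabla\log\frac{d\nu}{d\gamma_s}|^2$.
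\end{lemma}

\paragraph{Menus}
An allocation is a vector $x\in X=[0,1]^d$ of probabilities, and a buyer with valuation $v\in\R_+^d$ values it at $\ip xv$. A \emph{menu} is a closed set $M\subseteq X\times[0,\infty)$ that contains $(0,0)$. The buyer picks an entry $(x,p)$ that maximizes $\ip xv-p$, breaking ties toward higher prices. Let $\Rev(M,D)$ be her expected payment. Negative payments are never needed, so the taxation principle gives $\OPT(D)=\sup_M\Rev(M,D)$.

Let $\mu_i=\E v_i$ and $B=\sum_i\mu_i$; we assume $B>0$. If $D$ is log-concave, the grand bundle sells at price $B$ with probability at least $1/e$. Hence
\begin{equation}\label{eq:opt}
B/e\le\OPT(D)\le B.
\end{equation}

\begin{definition}
A \emph{category pricing of rank $r$} is given by linear functions $\ell_1,\dots,\ell_r$, finitely many nonempty categories $X_Q=\{x\in X:(\ell_1(x),\dots,\ell_r(x))\in Q\}$ indexed by closed boxes $Q\subseteq\R^r$, and prices $P_Q\in[0,\infty]$. Its menu consists of $(0,0)$ and the pairs $(x,P_Q)$ with $x\in X_Q$ and $P_Q<\infty$.
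\end{definition}

The buyer values category $Q$ at $h_Q(v)=\max_{x\in X_Q}\ip xv$. More generally, let $t=(t_Q)_Q$ be any integrable random vector of category values. Let $\rev(P,t)$ be the expected payment of a buyer who takes her best category at prices $P$, or leaves with utility zero. Let $\opt(t)=\sup_P\rev(P,t)$. The following discounting argument is well known and is usually attributed to Nisan; see~\cite{CHK}.

\begin{lemma}\label{lem:nudge}
Let $\alpha\in(0,1)$. Suppose that at prices $P$ an option of price $p$ is within $\delta$ of a buyer's best utility. Then at prices $(1-\alpha)P$ she pays at least $(1-\alpha)p-\delta/\alpha$. Consequently, for every coupling of $t$ and $t'$,
\[
\rev((1-\alpha)P,t')\ge(1-\alpha)\rev(P,t)-\tfrac2\alpha\,\E\|t-t'\|_\infty .
\]
\end{lemma}

\begin{proof}
Let the option have value $a$. Let her choice after the discount have value $a'$ and undiscounted price $p'$. Adding $a-p\ge a'-p'-\delta$ and $a'-(1-\alpha)p'\ge a-(1-\alpha)p$ gives $p'\ge p-\delta/\alpha$. For the second claim, the choice of $t$ is within $2\|t-t'\|_\infty$ of best for $t'$.
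\end{proof}

\section{Dimension-Free Upper Bound}\label{sec:ub}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,\frac12)$ and every $d$, there is a strategy that uses $\exp(O(\eps^{-12}\log^2\eps^{-1}))$ samples and is $(1-\eps)$-approximate for all log-concave distributions on $\R_+^d$. It always outputs a category pricing of rank at most $R(\eps)=\exp(O(\eps^{-4}\log\eps^{-1}))$. The hidden constants are universal.
\end{theorem}

We first prove the decoupling theorem. We then use it to compare category pricings with arbitrary menus, and finally we describe the strategy.

\subsection{A Tool for Decoupling the Residual}

\begin{theorem}\label{thm:decouple}
Let $W$ be log-concave, with $\Var(W)\le1$ and $\Cov(W)\preceq\lambda\,\Id$ for some $\lambda\in(0,\frac12]$. Let $Z$ be any random variable on the same space with at most $N\ge2$ values. Then there is a random vector $W'$, independent of $Z$, such that
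\[
\E|W-W'|^2\le C\big(\lambda\log^2(1/\lambda)\,\log N\big)^{1/3}.
\]
\end{theorem}

The proof goes through the quantity
\[
\rho_s(W)=\Var\big(\E[W\mid W+\sqrt s\,G]\big),
\]
the variance explained by a noisy observation of $W$. When it is small, $W$ is close to a Lipschitz image of a Gaussian, and Gaussians are easy to decouple.

\begin{lemma}\label{lem:dec1}
Let $W$ be log-concave, let $Z$ take finitely many values, and let $s>0$. There is $W'$ independent of $Z$ with $\E|W-W'|^2\le\rho_s(W)+2s\,I(W;Z)$.
\end{lemma}

\begin{proof}
Assume $\E W=0$, and let $\nu$ be the law of $W+\sqrt s\,G$. Differentiating the convolution gives
\[
\nabla\log\tfrac{d\nu}{d\gamma_s}(u)=\tfrac1s\,\E[W\mid W+\sqrt s\,G=u].
\]
So $2s\,\kl(\nu\|\gamma_s)\le\rho_s(W)$ by Lemma~\ref{lem:gauss}.

Take $T$ from Lemma~\ref{lem:kp}. Construct $U\sim\nu$ so that $T(U)=W$ and $U$ is conditionally independent of $Z$ given $W$. Then $I(U;Z)\le I(W;Z)$. Let $\nu_z$ be the law of $U$ given $Z=z$. By Lemma~\ref{lem:gauss} and the chain rule,
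\[
\E\,\Was_2(\nu_Z,\gamma_s)^2\le2s\,\E\,\kl(\nu_Z\|\gamma_s)=2s\,I(U;Z)+2s\,\kl(\nu\|\gamma_s).
\]
For each $z$, couple $\nu_z$ optimally with $\gamma_s$. This produces $U'\sim\gamma_s$, independent of $Z$, for which $\E|U-U'|^2$ equals the left side. Set $W'=T(U')$.
\end{proof}

The next lemma is a standard use of the Poincar\'e inequality; compare~\cite[Lemma 3.1]{K}.

\begin{lemma}\label{lem:dec2}
If $W$ is log-concave, then $\rho_s(W)\le C_P(W)\Var(W)/s$.
\end{lemma}

\begin{proof}
Assume $\E W=0$, let $U=W+\sqrt s\,G$, and fix a coordinate $i$. Put $g(u)=\E[W_i\mid U=u]$, which is Lipschitz by Brascamp--Lieb, and $\bar g(w)=\E g(w+\sqrt s\,G)$. We have $\nabla\bar g(w)=\E[g(w+\sqrt s\,G)G]/\sqrt s$, so Bessel's inequality gives $\E|\nabla\bar g(W)|^2\le\E g(U)^2/s$. Hence
\[
\E g(U)^2=\E[W_i\,\bar g(W)]\le\sqrt{\Var(W_i)\cdot C_P(W)\,\E g(U)^2/s}.
\]
Square, cancel, and sum over $i$.
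\end{proof}

Applying Lemma~\ref{lem:klartag} to $W$ itself would cost a factor of $\log d$. We apply it to blocks of the spectrum instead.

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
Work in an eigenbasis of $\Cov(W)$, ordered by decreasing eigenvalue. The $i$-th eigenvalue is at most $\min(\lambda,1/i)$. For $b\ge0$, let $W^{(b)}$ consist of the coordinates $2^b\le i<2^{b+1}$. Put $\kappa_b=C_P(W^{(b)})$ and $\tau_b=\Var(W^{(b)})$. Then $\sum_b\tau_b\le1$, and Lemma~\ref{lem:klartag} gives
\[
\sum_b\kappa_b\le C\sum_b(b+1)\min(\lambda,2^{-b})\le\kappa:=C\lambda\log^2(1/\lambda).
\]

Fix $s>0$ and let $U=W+\sqrt s\,G$. The Gaussian channel bound gives $I(W;U)\le1/(2s)$. Let $\tilde U$ be any finite-valued function of $U$. For any $\tilde W$ independent of $\tilde U$, Jensen's inequality gives $\Var(\E[W^{(b)}\mid\tilde U])\le\E|W^{(b)}-\tilde W|^2$. So Lemmas~\ref{lem:dec1} and~\ref{lem:dec2} and data processing yield
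\[
\Var\big(\E[W^{(b)}\mid\tilde U]\big)\le\inf_{s'>0}\Big(\frac{\kappa_b\tau_b}{s'}+\frac{s'}{s}\Big)=2\sqrt{\kappa_b\tau_b/s}.
\]
By martingale convergence along finer and finer partitions, this also holds with $U$ in place of $\tilde U$. Summing over $b$ and using Cauchy--Schwarz, we get $\rho_s(W)\le2\sqrt{\kappa/s}$.

Now apply Lemma~\ref{lem:dec1} to $W$ and $Z$. The error is at most $2\sqrt{\kappa/s}+2s\log N$. For $s=(\kappa/\log^2N)^{1/3}$ this equals $4(\kappa\log N)^{1/3}$.
\end{proof}

\subsection{Reducing Menus to Categories}\label{sec:reduce}

We begin with a change of units. Call an instance \emph{normalized} if its allocation set $X$ lies in the Euclidean unit ball and $\E|v|^2\le1$. In a normalized instance the buyer pays at most $|v|$, so $\OPT\le1$.

\begin{lemma}\label{lem:normalize}
From $O(\eps^{-2})$ samples of a log-concave $D$, one can compute a rescaling of the coordinates and of the unit of money that leaves the selling problem unchanged. With probability at least $1-\eps$, the rescaled instance is normalized and has $\OPT\ge c$.
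\end{lemma}

The proof is in the Appendix. For the rest of this subsection the instance is normalized. Let $\eta>0$ be smaller than a suitable universal constant, and set
\[
\alpha=\sqrt\eta,\qquad J=\lceil\eta^{-2}\rceil,\qquad\Gamma=\lceil\eta^{-11}\rceil .
\]

\paragraph{Cutting the Spectrum}
Let $S=\E[vv^\top]$, and let $\hat S$ be its empirical version on $n_1=\lceil C\Gamma^{2J}/\eta\rceil$ samples. In Frobenius norm, $\E\|\hat S-S\|_F^2\le\E|v|^4/n_1\le C/n_1$. So with probability at least $1-\eta$,
\begin{equation}\label{eq:pca}
\|\hat S-S\|_{\mathrm{op}}\le\Gamma^{-J}.
\end{equation}
Fix $\hat S$ satisfying~\eqref{eq:pca}. For $0\le j\le J$, let $V_j$ be the span of its top $\min(\Gamma^j,d)$ eigenvectors, and let $\Pi_j$ be the orthogonal projection onto $V_j$. Since $\sum_{j<J}\E|(\Pi_{j+1}-\Pi_j)v|^2\le1$, some $j<J$ has $\E|(\Pi_{j+1}-\Pi_j)v|^2\le\eta^2$. Fix such a \emph{good} index $j$, and write
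\[
r=\Gamma^j,\qquad y=\Pi_jv,\qquad w=v-\Pi_{j+1}v .
\]
Both $y$ and $w$ are log-concave with second moment at most $1$, and $\E|v-y-w|\le\eta$. The $i$-th eigenvalue of $S$ is at most $1/i$. By~\eqref{eq:pca} and Weyl's inequality, $\hat S$ is at most $2/(\Gamma r)$ on $V_{j+1}^\perp$, and therefore
\[
\Cov(w)\preceq\lambda\,\Id,\qquad\lambda=3/(\Gamma r).
\]
For $N=2(9/\eta^2)^r$, we have $\lambda\log N=O(\eta^{11}\log\eta^{-1})$ and $\log(1/\lambda)=O(\eta^{-2}\log\eta^{-1})$. The bound in Theorem~\ref{thm:decouple} is then $O(\eta^{7/3}\log\eta^{-1})\le\eta^2$. We record the conclusion.
\begin{quote}
$(\ast)$ For every $Z$ with at most $2(9/\eta^2)^r$ values, there is $w'$ independent of $Z$ with $\E|w-w'|\le\eta$.
\end{quote}

\paragraph{The Categories}
Tile $V_j$ by closed cubes of diameter $\eta$. By comparing volumes, at most $(9a/\eta)^r$ of them meet the centered ball of radius $a\ge1$. The categories are the nonempty sets $X_Q=\{x\in X:\Pi_jx\in Q\}$, where $Q$ is a cube. They cover $X$, and there are at most $(9/\eta)^r$ of them. Choose $z_Q\in\Pi_jX_Q$, so that $|z_Q|\le1$. Each $h_Q$ is $1$-Lipschitz, and
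\begin{equation}\label{eq:cube}
|\ip x{y'}-\ip{z_Q}{y'}|\le\eta|y'|\qquad\text{for all }x\in X_Q,\ y'\in V_j .
\end{equation}

Let $\bar h_Q=\E h_Q(w)$, and for $u\in\R^d$ let $\Delta(u)=\max_Q|h_Q(u)-\bar h_Q|$. The next lemma says that the residual values of all categories concentrate simultaneously.

\begin{lemma}\label{lem:conc}
$\E\Delta(w)\le2\eta$.
\end{lemma}

\begin{proof}
Let $Q^*$ attain the maximum in $\Delta(w)$, and let $\sigma\in\{\pm1\}$ be the sign of the deviation. Apply $(\ast)$ to $Z=(Q^*,\sigma)$. The Lipschitz property and independence give
\[
\E\Delta(w)\le\eta+\E\big[\sigma(h_{Q^*}(w')-\bar h_{Q^*})\big]\le\eta+\max_Q|\E h_Q(w')-\E h_Q(w)|\le2\eta.\qedhere
\]
\end{proof}

Let $Y$ be the center of a cube containing $y$ if $|y|\le1/\eta$, and let $Y=0$ otherwise. Then $Y$ takes at most $2(9/\eta^2)^r$ values, and
\begin{equation}\label{eq:Y}
\E|y-Y|\le2\eta,\qquad\E|v-Y-w|\le3\eta,\qquad\E|Y|\le2 .
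\end{equation}
We compare the real buyer, whose category values are $t(v)=(h_Q(v))_Q$, with a \emph{reduced buyer}, whose values depend only on $Y$:
\[
\bar t=\big(\ip{z_Q}Y+\bar h_Q\big)_Q .
\]
By~\eqref{eq:cube}, \eqref{eq:Y}, and Lemma~\ref{lem:conc},
\begin{equation}\label{eq:real}
\E\|t(v)-\bar t\|_\infty\le\E\big[|v-Y-w|+\eta|Y|+\Delta(w)\big]\le7\eta .
\end{equation}
So good prices for the reduced buyer are, after a discount, good for the real one. The main step is to show that the reduced buyer supports nearly the optimal revenue.

\begin{lemma}\label{lem:structure}
$\opt(\bar t)\ge\OPT-O(\sqrt\eta)$.
\end{lemma}

\begin{proof}
Fix any menu $M$, and let $(x(v),p(v))$ be the buyer's choice, with utility $U\ge0$. For $u\in\R^d$, define category prices
\[
P^u_Q=h_Q(u)-\sup\{\ip xu-p:(x,p)\in M,\ x\in X_Q\}\ \in[0,\infty],
\]
where the supremum of the empty set is $-\infty$.

Apply $(\ast)$ to $Z=Y$ to get $w'$ independent of $Y$. Let $\xi=|v-Y-w'|+\eta|Y|$. Then $\E\xi\le6\eta$, and $\E\Delta(w')\le3\eta$ because $\Delta$ is $1$-Lipschitz. By~\eqref{eq:cube},
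\begin{equation}\label{eq:xi}
|\ip xv-\ip{z_Q}Y-\ip x{w'}|\le\xi\qquad\text{for all }Q\text{ and }x\in X_Q .
\end{equation}

Consider a buyer with category values $\ip{z_Q}Y+h_Q(w')$ who faces prices $P^{w'}$. Her utility for $Q$ is
\[
U_Q=\ip{z_Q}Y+\sup\{\ip x{w'}-p:(x,p)\in M,\ x\in X_Q\}.
\]
By~\eqref{eq:xi}, $U_Q\le U+\xi$ for every $Q$. If $Q_0$ is a category containing $x(v)$, then also $U_{Q_0}\ge U-\xi$. Since $U\ge0$, the category $Q_0$ is within $2\xi$ of her best option, including the option of leaving. Its price is
\[
P^{w'}_{Q_0}=h_{Q_0}(w')+\ip{z_{Q_0}}Y-U_{Q_0}\ge\big(\ip{x(v)}v-\xi\big)-(U+\xi)=p(v)-2\xi .
\]

For the reduced buyer, $Q_0$ is within $2\xi+2\Delta(w')$ of best. By Lemma~\ref{lem:nudge}, at prices $(1-\alpha)P^{w'}$ she pays at least
\[
(1-\alpha)(p(v)-2\xi)-\big(2\xi+2\Delta(w')\big)/\alpha .
\]
The expectation of this quantity is at least $\Rev(M,D)-O(\sqrt\eta)$. On the other hand, the prices depend only on $w'$, which is independent of $\bar t$. Conditioning on $w'$ shows that her expected payment is at most $\opt(\bar t)$. Take the supremum over $M$.
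\end{proof}

\subsection{Learning the Prices}

The reduced buyer is determined by the numbers $\bar h_Q$ and the law of $y$. One sample estimates the former, by Lemma~\ref{lem:conc}. A histogram would estimate the latter, but at a cost exponential in $r$ and thus doubly exponential in $1/\eta$. The following lemma, proved in the Appendix, saves one exponential.

\begin{lemma}\label{lem:cover}
For $n\ge1$ and $\eta\in(0,\frac12)$, there is a finite family $\mathcal F_n$ of finitely supported laws on $\R^n$ with $\log|\mathcal F_n|\le\exp(C\eta^{-2}\log^2(n+1))$ that has the following property. Every log-concave law on $\R^n$ with second moment at most $1$ is within $\Was_2$-distance $5\eta$ of a member of $\mathcal F_n$.
\end{lemma}

The strategy has four steps, each of which uses fresh samples.
\begin{enumerate}
\item Rescale the instance as in Lemma~\ref{lem:normalize}.
\item Compute $\hat S$ and the subspaces $V_0\subseteq\dots\subseteq V_J$ from $n_1$ samples.
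\item Draw one sample $v^\circ$. For each $j<J$, form the categories of $V_j$ and put $w^\circ=v^\circ-\Pi_{j+1}v^\circ$. For each $\nu\in\mathcal F_{\dim V_j}$, viewed as a law on $V_j$, compute optimal prices $P$ for the buyer
\[
\hat t=\big(\ip{z_Q}{\hat y}+h_Q(w^\circ)\big)_Q,\qquad\hat y\sim\nu .
\]
Add the category pricing with prices $(1-\alpha)P$ to a list $\mathcal L$.
\item Draw $n_2=\lceil\eta^{-4}\log(2|\mathcal L|/\eta)\rceil$ samples. Output the member of $\mathcal L$ with the highest average payment on these samples, counting each payment only up to $1/\eta$.
\end{enumerate}
The optimal prices in Step 3 exist because $\hat t$ has finite support. They can be found by solving one linear program for each assignment of its support points to options. Each $h_Q$ is also the value of a linear program, and the number of programs solved is bounded in terms of $\eta$ alone.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
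Condition on the success of Step 1 and on~\eqref{eq:pca}. Consider the member of $\mathcal L$ that comes from a good index $j$ and a law $\nu$ within $5\eta$ of the law of $y$. By~\eqref{eq:Y}, we can couple $\hat y$ and $Y$ so that $\E|\hat y-Y|\le7\eta$. For fixed $v^\circ$, this gives
\[
\E\|\hat t-\bar t\|_\infty\le\delta:=7\eta+\Delta(w^\circ).
\]
We use Lemma~\ref{lem:nudge} twice, the second time together with~\eqref{eq:real}:
\begin{align*}
\opt(\hat t)&\ge(1-\alpha)\opt(\bar t)-2\delta/\alpha,\\
\rev((1-\alpha)P,t(v))&\ge(1-\alpha)\opt(\hat t)-2(\delta+7\eta)/\alpha .
\end{align*}
Lemma~\ref{lem:conc} gives $\E\delta\le9\eta$ over $v^\circ$. By Lemma~\ref{lem:structure} and $\OPT\le1$, this member has expected revenue at least $\OPT-O(\sqrt\eta)$.

Capping payments at $1/\eta$ lowers the revenue of any menu by at most $\E[|v|\mathbf 1_{|v|>1/\eta}]\le\eta$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ all averages in Step 4 are within $\eta$ of their means. So Step 4 loses $O(\eta)$ in expectation. The failure of~\eqref{eq:pca} costs at most another $\eta$, since payments are nonnegative.

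Step 1 succeeds with probability at least $1-\eps$, and then $\OPT\ge c$. With $\eta$ a small constant times $\eps^2$, the strategy is therefore $(1-2\eps)$-approximate. Replace $\eps$ by $\eps/2$.

The rank is at most $\Gamma^J=\exp(O(\eta^{-2}\log\eta^{-1}))$. By Lemma~\ref{lem:cover}, $n_2\le\exp(O(\eta^{-6}\log^2\eta^{-1}))$, and the other steps obey the same bound.
\end{proof}

\subsection{Deterministic Menus}

\begin{corollary}\label{cor:det}
Let $\eps\in(0,\frac12)$ and let $D$ be log-concave on $\R_+^d$, with $\mu_i\le c\,\eps^4B/R(\eps)$ for every $i$. Then some menu with all allocations in $\{0,1\}^d$ has revenue at least $(1-3\eps)\OPT(D)$.
\end{corollary}

\begin{proof}
We work in the original units. By Theorem~\ref{thm:main}, some category pricing of rank at most $R=R(\eps)$ has revenue at least $(1-\eps)\OPT(D)$. The value $h_Q(v)$ is attained at a vertex of $X_Q$, and a vertex has at most $R$ fractional coordinates. Round every allocation of every category down to a vector in $\{0,1\}^d$. This changes each category value by at most $\sqrt R\,|v|$. Borell's inequality gives
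\[
\sqrt R\,\E|v|\le C\Big(R\sum_i\mu_i^2\Big)^{1/2}\le C\sqrt c\,\eps^2B .
\]
Apply Lemma~\ref{lem:nudge} with $\alpha=\eps$, use~\eqref{eq:opt}, and take $c$ small enough.
\end{proof}

\section{Lower Bounds}

\subsection{Exponential Dependence on the Accuracy}

\begin{theorem}\label{thm:lb}
For every sufficiently small $\eps>0$, there is $d\le1/\eps$ such that every strategy that is $(1-\eps)$-approximate for all log-concave distributions on $\R_+^d$ uses $\exp(\Omega(\eps^{-1/28}))$ samples.
\end{theorem}

We build a base distribution $D_0$ and perturbations $D_\sigma$ that average to $D_0$. With few samples, a strategy earns little more than is possible under $D_0$. Knowing $\sigma$ allows noticeably more.

\paragraph{The Base Distribution}
Let $r$ be a large integer, and put
\[
\beta=4r,\qquad\omega=\frac1{20\beta},\qquad\theta=1+\frac1\beta=1+20\omega .
\]
Draw $t\in[0,1]$ with density $\beta t^{\beta-1}$. Independently, draw $s_1,\dots,s_r$ i.i.d.\ with density $\frac34(1-s^2)$ on $[-1,1]$, and put $s_0=0$. Let $q_j=t(1+\omega s_j)$ for $0\le j\le r$, so that $q_0=t$.

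There are $d=(r+1)K$ items $(j,l)$, where $0\le j\le r$, $1\le l\le K$, and $K$ is chosen below. Their values are
\[
v_{jl}=\frac{c_l-q_j}K,\qquad c_l=1+17\omega-16\omega\,\frac{l-1/2}K .
\]
The values are nonnegative, their sum is at most $2(r+1)$, and $v$ is an injective affine function of $q$. Let $D_0$ be the law of $v$.

The vector $q$ is supported on a convex polytope $\mathcal P$, where its density is
\[
f(q)\ \propto\ t^{\,r-1}\prod_{j=1}^r\big(q_j-(1-\omega)t\big)\big((1+\omega)t-q_j\big).
\]
Every linear factor is at most $1$ on $\mathcal P$. Hence, for every $a\in\R^{r+1}$,
\begin{equation}\label{eq:strict}
a^\top\nabla^2(-\log f)\,a\ \ge\ a_0^2+\sum_{j=1}^r\big(a_j-(1-\omega)a_0\big)^2\ \ge\ \frac{|a|^2}{2r+1}.
\end{equation}

The next lemma is Myerson's virtual value identity~\cite{M}, applied along the rays on which $s$ is fixed.

\begin{lemma}\label{lem:virtual}
Consider a truthful mechanism with allocation rule $x$, and let $u(t,s)$ be the buyer's utility. Its revenue under $D_0$ is
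\[
\E\Big[\sum_{j,l}x_{jl}\,\frac{c_l-\theta q_j}K\Big]-\E\,u(1,s).
\]
In particular, every menu has revenue at most $S^*:=\E\sum_{j,l}(c_l-\theta q_j)^+/K$ under $D_0$.
\end{lemma}

\begin{proof}
Fix $s$, and let $g(t)=\sum_{j,l}x_{jl}(1+\omega s_j)/K$. The envelope formula gives $u(t,s)=u(1,s)+\int_t^1g$. The c.d.f.\ of $t$ is $t^\beta$, so
\[
\E_t\,u(t,s)=u(1,s)+\int_0^1g(t)\,t^\beta\,dt=u(1,s)+\frac1\beta\,\E_t\sum_{j,l}\frac{x_{jl}\,q_j}K .
\]
Subtract this from the expected value $\E\ip xv$. For a menu, $u\ge0$.
\end{proof}

\paragraph{The Perturbations}
Let $t_0=(1+9\omega)/\theta$, and call $\{q\in\mathcal P:|t-t_0|\le2\omega\}$ the \emph{slab}. On the slab,
\begin{equation}\label{eq:slab}
1-13\omega\le t<1\qquad\text{and}\qquad|\theta q_j-(1+9\omega)|\le3\theta\omega\le4\omega\quad\text{for all }j.
\end{equation}
Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
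\[
\psi(q)=\chi\Big(2-\frac{|t-t_0|}\omega\Big)\prod_{j=1}^r\chi(r|s_j|-1),\qquad
\varphi(q)=\chi\Big(2-\frac{2|t-t_0|}\omega\Big)\prod_{j=1}^r\chi(r|s_j|-2).
\]
Both functions vanish outside the slab, and $\psi=1$ on the open set $\{\varphi>0\}$. Also, $\varphi=1$ when $|t-t_0|\le\omega/2$ and $|s_j|\ge3/r$ for $1\le j\le r$. The density of $t$ on the slab is at least $\beta(1-13\omega\beta)=0.35\beta$. So under $D_0$,
\[
\E\varphi\ge0.35\,\beta\omega\,(1-4.5/r)^r\ge c_0
\]
for a universal constant $c_0>0$.

Let $\sigma:\{\pm1\}^r\to\{\pm1\}$ be an odd function. We view it as a function of $q$ through the orthant of $(s_1,\dots,s_r)$. The products $\sigma\psi$ and $\sigma\varphi$ are smooth, because they vanish near the boundaries of the orthants. On the slab, each of their $r+1$ cutoff factors has gradient $O(r^2)$ and Hessian $O(r^4)$ with respect to $q$. Hence the gradients and Hessians of both products have norm at most $L=Cr^6$ on $\mathcal P$. Set
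\[
\gamma=\frac1{4(2r+1)L},\qquad\kappa=\frac{c_0\gamma}{2(r+1)L^2},\qquad\delta=\kappa L,\qquad K=\lceil1/\delta\rceil .
\]
Thus $\gamma=\Theta(r^{-7})$, $\kappa=\Theta(r^{-20})$, and $d=\Theta(r^{15})$.

Let $D_\sigma$ be the law of $v$ when $q$ has density $f\cdot(1+\gamma\sigma\varphi)$. This density integrates to $1$, because $\sigma$ is odd while $\varphi$ and the base law are symmetric under $s\mapsto-s$. The Hessian of $\log(1+\gamma\sigma\varphi)$ has norm at most $2\gamma L+4\gamma^2L^2\le1/(2r+1)$. By~\eqref{eq:strict}, $D_\sigma$ is log-concave.

\begin{lemma}\label{lem:gain}
For a uniformly random odd $\sigma$, we have $\E_\sigma\OPT(D_\sigma)\ge S^*+c_0\gamma\kappa/2$.
\end{lemma}

\begin{proof}
We define a mechanism through its utility function. Let $\zeta(a)$ be $(1+17\omega-\theta a)/(16\omega)$ clipped to $[0,1]$, and put
\[
u_\sigma(q)=\sum_{j=0}^r\int_{q_j}^\infty\zeta(a)\,da\ -\ \kappa\,\sigma\psi(q),\qquad
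z_j=-\partial_ju_\sigma=\zeta(q_j)+\kappa\,\partial_j(\sigma\psi).
\]
The sum of integrals is convex, nonnegative, and continuously differentiable. On the slab, \eqref{eq:slab} gives $\zeta(q_j)\in[\frac14,\frac34]$ for all $j$. There the sum is at least $\omega/3$, and its Hessian is $\frac\theta{16\omega}\Id\succeq\Id$. For large $r$ we have $\kappa\le\omega/3$ and $\kappa L\le\frac14$. So $u_\sigma$ is convex and nonnegative on $\mathcal P$, and $z_j\in[0,1]$. At $t=1$ we have $\theta q_j\ge\theta(1-\omega)\ge1+17\omega$, so $u_\sigma=0$.

In group $j$, allocate the first $Kz_j$ items, the last of them fractionally. Charge $p_\sigma=\ip xv-u_\sigma$. Type $q'$ gets utility $u_\sigma(q)+\ip{\nabla u_\sigma(q)}{q'-q}\le u_\sigma(q')$ from the option of type $q$, so the mechanism is truthful. Its prices are nonnegative, since some types have utility zero. The closure of its set of options, together with $(0,0)$, is a menu with at least the same revenue.

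We next bound its revenue under $D_0$ using Lemma~\ref{lem:virtual}. Fix $q$ and a group $j$. If $\zeta(q_j)\in\{0,1\}$, then $q$ is outside the slab, and the allocation of the group maximizes virtual surplus. Otherwise the virtual value of item $(j,l)$ is $\frac{16\omega}K\big(\zeta(q_j)-\frac{l-1/2}K\big)$. Since $|z_j-\zeta(q_j)|\le\delta$, the item can be misallocated only if $|\zeta(q_j)-\frac{l-1/2}K|\le3\delta/2$. There are at most $4\delta K$ such items, and each loses at most $24\omega\delta/K\le\delta/(4K)$. Hence $\E_{D_0}p_\sigma\ge S^*-(r+1)\delta^2$.

Let $p_0$ be the payment rule obtained by deleting the term $\kappa\sigma\psi$ from $u_\sigma$. It does not depend on $\sigma$. On $\{\varphi>0\}$ the function $\sigma\psi=\sigma$ is locally constant, so $p_\sigma=p_0+\kappa\sigma$ there. Therefore
\[
\E_{D_\sigma}p_\sigma=\E_{D_0}p_\sigma+\gamma\,\E_{D_0}[\sigma\varphi p_0]+\gamma\kappa\,\E_{D_0}\varphi .
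\]
The middle term averages to zero over $\sigma$. Finally, $(r+1)\delta^2=c_0\gamma\kappa/2$ by the choice of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Draw a uniformly random odd $\sigma$ and then $m$ samples from $D_\sigma$. The likelihood of a sample depends on $\sigma$ only through the sample's orthant. So the posterior mean $\bar\sigma$ of $\sigma$ vanishes outside at most $2m$ orthants, each of which has probability $2^{-r}$ under $D_0$.

Given the samples and the strategy's randomness, the fresh buyer has density $f\cdot(1+\gamma\bar\sigma\varphi)$. Payments lie in $[0,2(r+1)]$. By Lemma~\ref{lem:virtual}, the strategy's expected revenue is at most $S^*+4(r+1)m2^{-r}$.

If the strategy is $(1-\eps)$-approximate for every $D_\sigma$, then by Lemma~\ref{lem:gain} this revenue is at least $S^*+c_0\gamma\kappa/2-2(r+1)\eps$. Since $\gamma\kappa=\Theta(r^{-27})$, we obtain
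\[
2m\,2^{-r}+\eps\ge c_1r^{-28}
\]
for a universal $c_1>0$. Take $r=\lfloor(c_1/(2\eps))^{1/28}\rfloor$. Then $m\ge2^{\Omega(r)}$, and $d=O(\eps^{-15/28})\le1/\eps$ for small $\eps$.
\end{proof}

\subsection{Learning the Distribution Is Not Dimension-Free}

Let $\Was_1$ be the Wasserstein distance for the $\ell_1$ norm. This is the distance that controls an additive buyer's values for all bundles.

\begin{proposition}\label{prop:learn}
Let $d$ be even. Suppose that for every log-concave $D$ on $[0,1]^d$, an algorithm outputs with probability at least $\frac23$ a distribution $\hat D$ with $\Was_1(D,\hat D)\le B/50$. Then it uses $\Omega(\log d)$ samples.
\end{proposition}

\begin{proof}
Let $d=2n$, and let $g,g'$ be independent and uniform on $[0,1]^n$. For a permutation $\pi$, let $D_\pi$ be the law of $v_i=g_i$ and $v_{n+i}=(g_{\pi(i)}+g_i')/2$ for $i\le n$. It is log-concave and has $B=n$. Its KL divergence from the uniform law on $[0,1]^d$ is $n\log2$.

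The function $\sum_i(v_{\pi(i)}-\frac12)(v_{n+i}-\frac12)$ is $\frac12$-Lipschitz for the $\ell_1$ norm on the cube. Its mean under $D_{\pi'}$ is $\frac1{24}|\{i:\pi(i)=\pi'(i)\}|$. So $\Was_1(D_\pi,D_{\pi'})\ge n/24$ whenever $\pi$ and $\pi'$ differ in at least $n/2$ places. Greedy selection gives $n!/(2^n\lceil n/2\rceil!)=\exp(\Omega(n\log n))$ permutations that differ pairwise in this way. The algorithm identifies $\pi$ among them with probability at least $\frac23$, so Fano's inequality gives $mn=\Omega(n\log n)$.
\end{proof}

\appendix
\section{Missing Proofs from Section~\ref{sec:ub}}

\begin{proof}[Proof of Lemma~\ref{lem:normalize}]
Let $a$ be the mean of $n_0=\Theta(\eps^{-2})$ samples, where $n_0$ is a multiple of $3$, and let $A=\sum_ia_i$. Gr\"unbaum's inequality and log-concavity of the survival function give $\Pr[v_i<u\mu_i]\le1-e^{-u}\le u$ for $u\in[0,1]$. In particular, almost surely $a_i=0$ only if $\mu_i=0$. Such items are worthless, and we ignore them.

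The mean of three samples of $v_i$ is below $u\mu_i$ with probability at most $(3u)^3$. So $\E(\mu_i/a_i)^2\le C$ when $n_0=3$, and by convexity the same bound holds for every multiple of $3$. By the inequalities of Borell and Chebyshev, both $\Pr[a_i<\mu_i/2]$ and $\Pr[|A-B|>B/2]$ are at most $C/n_0$. Cauchy--Schwarz now gives
\[
\E\sum_i\frac{\mu_i^2}{a_i}\,\mathbf 1_{a_i<\mu_i/2}\le\frac{CB}{\sqrt{n_0}} .
\]
By Markov's inequality, with probability at least $1-\eps$ we have $B/2\le A\le2B$ and $\sum_i\mu_i^2/a_i\le3B$.

Put $x_i'=x_i\sqrt{a_i/A}$ and $v_i'=v_i/(C_0\sqrt{a_iA})$, and measure money in units of $C_0A$. The problem is unchanged because $\ip{x'}{v'}=\ip xv/(C_0A)$, and $|x'|\le1$ always holds. On the event above,
\[
\E|v'|^2\le\frac{C}{C_0^2A}\sum_i\frac{\mu_i^2}{a_i}\le1
\]
for a large universal $C_0$. By~\eqref{eq:opt}, the optimal revenue in the new unit is at least $1/(2eC_0)$.
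\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $y$ be log-concave in $\R^n$ with $\E|y|^2\le1$. Conditioning on a large centered ball moves its law by at most $\eta$ in $\Was_2$ and does not increase the second moment. So we may assume that $y$ is bounded. We write a smoothed version of $y$ as a function of a Gaussian, bound the derivative of this function, and replace it by a polynomial.

\paragraph{The Flow}
For $\tau\ge0$, let $b_\tau(z)$ and $A_\tau(z)$ be the mean and covariance of $y$ given $\tau y+G=z$. The conditional law is the law of $y$ reweighted by $\exp(\tau\ip zy-\tau^2|y|^2/2)$. Hence $b$ is smooth and bounded, $\nabla b_\tau=\tau A_\tau$ is bounded on bounded time intervals, and $0\preceq A_\tau\preceq\tau^{-2}\Id$ by Brascamp--Lieb.

Let $\Phi_\tau$ solve $\partial_\tau\Phi_\tau=b_\tau(\Phi_\tau)$, with $\Phi_0$ the identity. For every test function $g$,
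\[
\tfrac d{d\tau}\E g(\tau y+G)=\E\ip{\nabla g(\tau y+G)}{b_\tau(\tau y+G)} .
\]
By uniqueness for the continuity equation with a Lipschitz velocity field, $\Phi_\tau(G)$ has the law of $\tau y+G$. Put $T=\sqrt n/\eta$ and $F=\Phi_T/T$. Then $F$ is smooth and Lipschitz, and $F(G)$ has the law of $y+G/T$. This law is within $\eta$ of the law of $y$ and has second moment at most $2$.

\paragraph{The Derivative}
The Jacobian $H_\tau=\nabla\Phi_\tau(G)$ satisfies $H_0=\Id$ and $H_\tau'=\tau A_\tau(\Phi_\tau(G))H_\tau$. By the bounds on $A_\tau$, for every vector $u$ the norm $|H_\tau u|$ is nondecreasing and $|H_\tau u|/\tau$ is nonincreasing. Let $\sigma_j$ denote the $j$-th largest singular value. The min-max principle gives $\sigma_j(H_\tau)\ge1$ and $\sigma_j(H_T)/T\le\sigma_j(H_\tau)/\tau$ for $0<\tau\le T$. Moreover,
\[
\sigma_j(H_\tau)^j\le\det H_\tau=e^{\Lambda_\tau},\qquad\text{where }\Lambda_\tau=\int_0^\tau s\,\tr A_s(\Phi_s(G))\,ds .
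\]
Therefore $\sigma_j(\nabla F(G))\le e^{\Lambda_\tau/j}/\tau$ for every $\tau\in(0,T]$.

The inequalities of Jensen and Borell give $\E(\tr A_s(\Phi_s(G)))^2\le\E|y|^4\le C$, and so $\E\Lambda_\tau^2\le C\tau^4$. For $a\ge e/T$, take $\tau=e/a$ to get
\[
\Pr[\sigma_j(\nabla F(G))>a]\le\Pr[\Lambda_{e/a}>j]\le\frac C{j^2a^4}.
\]
Integrating this tail gives $\E\,\sigma_j(\nabla F(G))^2\le e^2/T^2+C/j$. Summing over $j$,
\[
\E\|\nabla F(G)\|_F^2\le C\log(n+1).
\]

\paragraph{The Net}
Let $F=\sum_{i\ge0}F_i$ be the Hermite expansion of $F$ by degree. Then $\sum_ii\,\E|F_i(G)|^2=\E\|\nabla F(G)\|_F^2$. So truncating at degree $k=\lceil C\eta^{-2}\log(n+1)\rceil$ changes $F$ by at most $\eta$ in $L^2(\gamma_1)$.

The truncation lies in the ball of radius $2$ in the space of polynomial maps $\R^n\to\R^n$ of degree at most $k$. This space has dimension at most $N=(n+1)^{k+1}$, so the ball has an $\eta$-net of size at most $(5/\eta)^N$. For each map $\tilde F$ in the net, put into $\mathcal F_n$ a finitely supported law within $\Was_2$-distance $\eta$ of the law of $\tilde F(G)$.

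We made five approximations: conditioning, smoothing, truncation, the net, and finite support. Each costs at most $\eta$. Finally, $\log|\mathcal F_n|\le N\log(5/\eta)\le\exp(C\eta^{-2}\log^2(n+1))$.
\end{proof}

\end{document}
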